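\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ee}{\mathrm{e}}

\title{Exact Iteration-Complexity of Inexact Relaxed Fixed Point Iterations,\\ with Application to Generalized Forward--Backward Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compute the worst-case residual of the inexact relaxed fixed point iteration of an $\alpha$-averaged operator on a Hilbert space, in terms of the relaxation parameters and the error tolerances. When the tolerances, suitably normalized, are non-increasing, we obtain its exact value, which is attained in the plane. The formula holds at every iteration if the relaxation parameters are at least $1/(2\alpha)$, and from some iteration on for every relaxation sequence satisfying the usual divergence condition. For arbitrary tolerances and relaxations, we determine the worst case within a factor $2$. This leads to necessary and sufficient conditions on the tolerances for the rates $O(1/\sqrt k)$ and $o(1/\sqrt k)$. The results sharpen the pointwise bound of Liang, Fadili and Peyr\'e for the Generalized Forward--Backward (GFB) algorithm, as well as its later improvements.
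\end{abstract}

\section{Introduction}

\subsection{Problem statement}
A common task in imaging and learning is to minimize $f+\sum_{i=1}^nh_i$ over a real Hilbert space $\mathcal H$. Here $f$ is convex with a $\beta^{-1}$-Lipschitz gradient, and each $h_i$ is proper, convex and lower semicontinuous. The GFB algorithm \cite{RFP} solves the associated inclusion
\begin{equation}\label{eq:incl}
0\in\nabla f(x)+\textstyle\sum_{i=1}^n\partial h_i(x),
\end{equation}
which we assume to have a solution. Like the proximal point, forward--backward and Douglas--Rachford methods, it is an instance of the inexact Krasnosel'ski\u\i--Mann iteration
\begin{equation}\label{eq:km}
z^{k+1}=z^k+\lambda_k(Tz^k+\varepsilon^k-z^k),\qquad \lambda_k\in\,]0,1/\alpha[,
\end{equation}
where $T$ is $\alpha$-averaged and $\varepsilon^k$ is the error made in evaluating $T$. We ask how large the residual $e^k=z^k-Tz^k$ can be when the errors obey prescribed tolerances.

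For $\lambda_k$ bounded away from $0$ and $1/\alpha$, Liang, Fadili and Peyr\'e \cite[Theorem 1]{LFP} (see also \cite{LFP2}) proved that $\norm{e^k}=O(1/\sqrt k)$ if $\sum_k(k+1)\norm{\varepsilon^k}<\infty$. Their constant depends on the trajectory. Davis and Yin \cite[Theorem 1]{DY} obtained $o(1/\sqrt k)$ when $\sum_k\norm{\varepsilon^k}$ and $\sum_k(k+1)\norm{\varepsilon^k}^2$ are finite. Bravo, Cominetti and Pavez-Sign\'e \cite{BCP} gave a bound in normed spaces whose error term is, for such $\lambda_k$, of order $\sum_{j\le k}\norm{\varepsilon^j}/\sqrt{k-j+1}$. All these error conditions are only sufficient.

Exact worst-case values are known without errors: see Lieder \cite[Theorem 4.9]{Lieder} for constant $\lambda\ge1/(2\alpha)$, and Gu and Yang \cite{GY} for the proximal point method. For martingale noise, \cite{TCS} gives rates that are optimal up to logarithms. The objective error of Douglas--Rachford splitting with a smooth term is studied in \cite{LH}, with additive errors allowed. We know of no exact value for the residual of \eqref{eq:km} in the presence of errors.

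\subsection{Contributions}
Theorem~\ref{thm:exact} gives the exact worst-case residual for non-increasing normalized tolerances, summable or not, and for variable relaxation. Theorem~\ref{thm:two} makes no assumption on the tolerances or the relaxations and is tight within a factor $2$. Theorem~\ref{thm:iff} replaces the error conditions of \cite{LFP,DY,BCP} by necessary and sufficient ones in Hilbert space. Theorem~\ref{thm:gfb} carries the bounds over to the termination criterion of GFB.

To prove Theorem~\ref{thm:exact}, we establish an energy estimate for an error-free recursion run backward in time, and transfer it to \eqref{eq:km} by inverting its matrix of multipliers. The estimate is a weighted extension of the certificate in \cite{GY}. The idea of reversing time and inverting multipliers comes from H-duality \cite{YKSR,YG,SW}, where it relates two error-free methods. We use it to handle errors, and the main work is to show that the inverse matrix has the required signs.

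The upper bound of Theorem~\ref{thm:two} applies a one-step inequality of \cite{DY} to an auxiliary trajectory that commits its errors later. The lower bound superposes rotations at several scales, as \cite{TCS} does for random noise.

\section{Iteration-complexity bounds}

\subsection{Preliminaries}
Let $\alpha\in\,]0,1]$. An operator $T$ on a real Hilbert space is $\alpha$-averaged if $T=(1-\alpha)\Id+\alpha R$ with $R$ non-expansive. Equivalently, $E=\Id-T$ satisfies
\begin{equation}\label{eq:coco}
\norm{Ex-Ey}^2\le2\alpha\ip{Ex-Ey}{x-y}\quad\text{for all }x,y.
\end{equation}
Fix $\alpha$, the sequence $(\lambda_j)_{j\ge0}$, a number $d_0\ge0$ and tolerances $\delta_j\ge0$. A run of \eqref{eq:km} is \emph{admissible} if $T$ is $\alpha$-averaged and, for some fixed point $z^\star$ of $T$,
\[
\norm{z^0-z^\star}\le d_0,\qquad \lambda_j\norm{\varepsilon^j}\le\delta_j\quad(j\ge0).
\]
Let $W_k$ be the supremum of $\norm{e^k}$ over all admissible runs in all real Hilbert spaces.

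We treat the initial distance as an error made at step $-1$, and set $\delta_{-1}=d_0$ and $\lambda_{-1}=1/(2\alpha)$. Define
\[
\tau_j=\lambda_j(1/\alpha-\lambda_j),\qquad \sigma_k=\sum_{j=0}^{k-1}\tau_j,\qquad \Gamma_k=\sum_{j=-1}^{k-1}\delta_j .
\]

\subsection{Fixed point form of GFB}
Take weights $\omega_i>0$ of sum $1$ and $\gamma\in\,]0,2\beta[$. Equip $\mathcal H^n$ with the norm $\norm z^2=\sum_i\omega_i\norm{z_i}^2$. With $x^k=\sum_i\omega_iz_i^k$, one step of inexact GFB reads
\[
u_i^{k+1}=\mathrm{prox}_{\frac\gamma{\omega_i}h_i}\big(2x^k-z_i^k-\gamma\nabla f(x^k)\big),\qquad
z_i^{k+1}=z_i^k+\lambda_k(u_i^{k+1}+\varepsilon_i^k-x^k),
\]
where $\varepsilon_i^k$ gathers the effects of the gradient and proximal errors.

\begin{proposition}[{\cite{RFP}, \cite[Proposition 1]{LFP}}]\label{prop:gfb}
Inexact GFB is the iteration \eqref{eq:km} on $\mathcal H^n$ for an operator $T$ that has a fixed point and is $\alpha$-averaged with $\alpha=2\beta/(4\beta-\gamma)$. Its residual is $e^k=(x^k-u_i^{k+1})_i$. If $f=0$, one may take $\alpha=1/2$.
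\end{proposition}

\subsection{Iteration-complexity bounds for \eqref{eq:km}}
All proofs are in Section~\ref{sec:proofs}. For a given $k$ and $t\in[0,4\alpha^2]$, let
\[
\Pi_j(t)=\prod_{i=j+1}^{k-1}(1-\tau_it),\qquad \Phi_k(t)=\sqrt t\sum_{j=-1}^{k-1}\delta_j\sqrt{\Pi_j(t)} .
\]

\begin{theorem}[Exact pointwise bound]\label{thm:exact}
Let $d_0\ge0$ be arbitrary and let $(\delta_j/\tau_j)_{j\ge0}$ be non-increasing. Then
\begin{equation}\label{eq:exact}
W_k=\max_{0\le t\le4\alpha^2}\Phi_k(t)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $k\ge1$ and $\lambda_j\ge1/(2\alpha)$ for all $j<k$;
\item[\rm(ii)] $\sum_j\tau_j=\infty$ and $k\ge k_0$, where $k_0$ depends only on $\alpha$ and $(\lambda_j)_j$.
\end{enumerate}
The value \eqref{eq:exact} is attained by a linear operator on $\mathbb R^2$.
\end{theorem}

For constant relaxation, the hypothesis just says that the tolerances do not increase. Case (i) includes unrelaxed GFB, since there $\alpha\ge1/2$. With constant relaxation and no errors, it reduces to the bounds of \cite{Lieder,GY}. The threshold $k_0$ given by our proof is very large, and we have not tried to optimize it.

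Formula \eqref{eq:exact} can fail for general tolerances (Section~\ref{sec:ex}). To cover them, define
\[
B_k=B_k(\delta)=\max\Big\{\sum_{j=-1}^{k-1}\delta_js_j\ :\ 0\le s_{-1}\le\dots\le s_{k-1}\le2\alpha,\ \ \sum_{j=-1}^{k-1}\tau_js_j^2\le1\Big\}.
\]

\begin{theorem}[Two-sided pointwise bound]\label{thm:two}
For all $\lambda_j\in\,]0,1/\alpha[$, all tolerances and all $k\ge0$,
\[
\tfrac12B_k\le W_k\le B_k .
\]
Neither of the constants $\frac12$ and $1$ can be improved.
\end{theorem}

Put $S_j=\sum_{i=j}^{k-1}\tau_i$. Every feasible $s$ satisfies $s_j\le\min\{2\alpha,S_j^{-1/2}\}$. Keeping only these inequalities gives a bound of the type found in \cite{BCP}. Keeping only the quadratic constraint gives $(\sum_j\delta_j^2/\tau_j)^{1/2}$, the type used in \cite{DY}.

For relaxations bounded away from $0$ and $1/\alpha$, the order of $B_k$ is given by backward averages of the tolerances. For $k\ge1$ let
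\[
Q_k=\sum_{l=1}^k\Big(\frac1l\sum_{j=k-l}^{k-1}\delta_j\Big)^2,\qquad
C_k=\Big(Q_k+\Gamma_k^2\sum_{l>k}l^{-2}\Big)^{1/2}.
\]

\begin{theorem}[Necessary and sufficient error conditions]\label{thm:iff}\
\begin{enumerate}
\item[\rm(i)] Let $\rho_k>0$. Every admissible run satisfies $\norm{e^k}=O(\rho_k)$ if and only if $B_k=O(\rho_k)$.
\item[\rm(ii)] Let $\sum_j\tau_j=\infty$. Every admissible run satisfies $\norm{e^k}\to0$ if and only if $B_k\to0$.
\item[\rm(iii)] Let $\underline\tau=\inf_j\tau_j>0$. Then $\frac\alpha2C_k\le W_k\le2C_k/\sqrt{\underline\tau}$. Every admissible run satisfies $\norm{e^k}=O(1/\sqrt k)$ if and only if
\[
\textstyle\sum_j\delta_j<\infty\quad\text{and}\quad Q_k=O(1/k).
\]
This equivalence also holds with $o$ in place of $O$ on both sides.
\end{enumerate}
\end{theorem}

\subsection{Iteration-complexity bounds for \eqref{eq:incl}}
Let $\hat u^{k+1}=\sum_i\omega_iu_i^{k+1}$ and $g^k=(x^k-\hat u^{k+1})/\gamma-\nabla f(x^k)$. We add to the termination criterion of \cite{LFP} a term measuring the disagreement of the $u_i^{k+1}$:
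\[
\mathcal R_k=\Big(\gamma^2\norm{g^k+\nabla f(\hat u^{k+1})}^2+\sum_i\omega_i\norm{u_i^{k+1}-\hat u^{k+1}}^2\Big)^{1/2}.
\]

\begin{theorem}[Pointwise bound for GFB]\label{thm:gfb}
Every admissible run of GFB satisfies $g^k\in\sum_i\partial h_i(u_i^{k+1})$ and $\mathcal R_k\le B_k$. Under the hypotheses of Theorem~\ref{thm:exact}, it satisfies $\mathcal R_k\le\max\Phi_k$.

For $f=0$, $\alpha=1/2$ and $n=2$, the second bound is attained and the first is tight within a factor $2$, already when $h_1,h_2$ are indicator functions of closed subspaces.
\end{theorem}

\section{Examples}\label{sec:ex}

\paragraph{Constant tolerance.}
Take the proximal point or Douglas--Rachford method ($\alpha=1/2$, $\lambda_j=1$) with errors of norm at most $\delta$. For every $k\ge1$, Theorem~\ref{thm:exact} gives
\[
W_k=\max_{0<\theta\le\pi/2}\ \sin\theta\,\Big(d_0\cos^k\theta+\delta\,\frac{1-\cos^k\theta}{1-\cos\theta}\Big).
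\]

\paragraph{Polynomial tolerances.}
Take any constant relaxation, so that $\tau_j=\tau$, and let $\delta_j=c(j+1)^{-a}$ for $j\ge0$, with $c>0$. By \eqref{eq:tsmall} below, the maximum in \eqref{eq:exact} is reached at $t=x/(\tau k)$ with $x\le16$. In that range $\sqrt{\Pi_j(t)}=(1+o(1))\,\ee^{-x(1-j/k)/2}$ uniformly. Therefore
\[
W_k\sim\frac{\Gamma_k}{\sqrt{\ee\tau k}}\quad(a\ge1),\qquad
W_k\sim\frac{c\,k^{1/2-a}}{\sqrt\tau}\max_{x>0}\sqrt x\int_0^1s^{-a}\ee^{-x(1-s)/2}\,ds\quad(0\le a<1).
\]
So the orders of the upper bounds in \cite[Corollary 3.5]{BCP} are those of $W_k$, and we obtain the exact constants.

\paragraph{Irregular tolerances.}
Keep the relaxation constant and let $\delta_j=\delta'_j+\delta''_j$, where the non-zero entries are
\[
\delta'_{4^i-l}=(i\,l\,4^i)^{-1/2}\quad(i\ge1,\ 1\le l\le2^i),\qquad \delta''_{i^3}=i^{-3/2}\quad(i\ge1).
\]
Then $\sum_jj\delta_j^2=\infty$, so the theorems of \cite{LFP,DY} do not apply. The bound of \cite{BCP} is at least of order $\sqrt{(\log k)/k}$ at $k=4^i$.

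Nevertheless $W_k=O(1/\sqrt k)$. Indeed, $C_k$ is subadditive in $\delta$, and a single entry contributes at most $\delta_j\sqrt{2/(k-j)}$. Each of the following three groups contributes $O(1/\sqrt k)$:
\begin{itemize}
\item the entries with $j<k/2$, because $\delta$ is summable;
\item the entries of $\delta'$ in $[k/2,k[$, by Hardy's inequality, because their $\ell^2$ norm is $O(1/\sqrt k)$;
\item the entries of $\delta''$ in $[k/2,k[$, because there are $O(k^{1/3})$ of them, of size $O(1/\sqrt k)$, with gaps of order $k^{2/3}$.
\end{itemize}

\paragraph{The hypotheses of Theorem~\ref{thm:exact}.}
Let $\alpha=1/2$. Monotonicity cannot be dropped. For $\lambda_j=1$, $d_0=0$ and $\delta_j=(k-j)^{-1/2}$ ($0\le j<k$), we have $W_k\ge C_k/4\ge\frac14\sqrt{\log k}$. On the other hand, $\Phi_k(t)\le\sqrt t\sum_{l\ge1}l^{-1/2}\ee^{-t(l-1)/2}$ is bounded uniformly in $k$ and $t$.

Nor can $k_0$ be dropped in (ii). Let $k=1$, $\lambda_0=1/2$, $z^0=d_0=1$ and $\delta_0=0$, and let $E$ be the projection of $\mathbb R$ onto $[-2/3,2/3]$. Then $e^1=2/3>1/\sqrt3=\max\Phi_1$.

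\section{Proofs}\label{sec:proofs}
Replacing $(E,\lambda_j,\varepsilon^j)$ by $(E/(2\alpha),2\alpha\lambda_j,\varepsilon^j/(2\alpha))$ preserves the iterates and the tolerances. It multiplies $\tau_j$ by $4\alpha^2$ and divides $W_k$, $B_k$ and $\max\Phi_k$ by $2\alpha$. Except in the proof of Theorem~\ref{thm:gfb}, we may therefore assume
\[
\alpha=\tfrac12,\qquad 0<\lambda_j<2,\qquad \tau_j=\lambda_j(2-\lambda_j)\le1 .
\]
Put $T_j=\Id-\lambda_jE$, $z^{-1}=z^\star$ and $e^{-1}=0$. Admissibility then means that
\[
z^{j+1}=T_jz^j+\eta_j,\qquad\norm{\eta_j}\le\delta_j\qquad(j\ge-1).
\]
Unless a range is given, sums and matrix indices run over $\{-1,\dots,k-1\}$.

\subsection{Preparatory lemmata}
The first lemma is known. Its second inequality comes from the proof of \cite[Theorem 1]{DY}.

\begin{lemma}\label{lem:step}
For all $x,y,\xi$,
\[
\norm{T_jx-T_jy}^2\le\norm{x-y}^2-\tau_j\norm{Ex-Ey}^2,\qquad
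\norm{E(T_jy+\xi)}^2\le\norm{Ey}^2+\norm\xi^2/\tau_j .
\]
\end{lemma}
\begin{proof}
For the first inequality, expand the square and use \eqref{eq:coco}. For the second, write $E(T_jy+\xi)=Ey+\lambda_jv$. By \eqref{eq:coco}, $\lambda_j\norm v^2\le\ip v{\xi-\lambda_jEy}$. Hence $2\lambda_j\ip v{Ey}+\lambda_j^2\norm v^2\le2\ip v\xi-\tau_j\norm v^2\le\norm\xi^2/\tau_j$.
\end{proof}

All lower bounds come from $\zeta(t)=t+\mathrm i\sqrt{t(1-t)}$, $t\in[0,1]$. We regard complex Hilbert spaces as real ones.

\begin{lemma}\label{lem:lin}
{\rm(i)} If $E$ is multiplication by $\zeta(t)$ on $\mathbb C$, some admissible run has $\norm{e^k}\ge\Phi_k(t)$.

{\rm(ii)} Let $E$ be multiplication by the function $\zeta$ on $L^2([0,1];\mathbb C)$. For every finitely supported measure $\mu\ge0$ on $[0,1]$ of mass at most $1$, the supremum of $\norm{e^k}$ over admissible runs is at least $\sum_j\delta_j\big(\int t\,\Pi_j(t)\,d\mu(t)\big)^{1/2}$.
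\end{lemma}
\begin{proof}
Since $|\zeta(t)|^2=\mathrm{Re}\,\zeta(t)=t$, inequality \eqref{eq:coco} holds and $|1-\lambda_j\zeta(t)|^2=1-\tau_jt$. With $z^\star=0$ we have $e^k=\sum_jM_j\eta_j$, where $M_j=ET_{k-1}\cdots T_{j+1}$ is a multiplier of squared modulus $t\,\Pi_j(t)$. Given $\norm v\le1$, choose $\eta_j$ of norm $\delta_j$ in the direction of $M_j^*v$. Then $\norm{e^k}\ge\ip v{e^k}=\sum_j\delta_j\norm{M_j^*v}$. In (i), take $v=1$. In (ii), let $|v(t)|^2dt$ converge weakly to $\mu$.
\end{proof}

Call a matrix \emph{interval-positive} if it is a non-negative combination of matrices $\mathbf 1_I\mathbf 1_I^\top$, where $I$ ranges over the intervals of $\{-1,\dots,k-1\}$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $H$ be a symmetric invertible matrix such that $H^{-1}$ is interval-positive, and let $w_j>0$ and $M>0$. Suppose that
\begin{equation}\label{eq:energy}
\sum_jw_j\norm{y_j}^2+2\sum_{i,j}H_{ij}\ip{y_i}{p_j-y_j}\le M\norm{p_{k-1}}^2
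\end{equation}
for all vectors $y_j,p_j$ with $p_{j-1}=p_j-\lambda_jy_j$ for $0\le j<k$. Then $W_k^2\le M\sum_j\delta_j^2/w_j$.
\end{lemma}
\begin{proof}
Take an admissible run. Put $\Delta_j=e^{j+1}-e^j$ and $\xi_j=z^{j+1}-z^j-\Delta_j=\eta_j-\lambda_je^j-\Delta_j$. For $I=\{a,\dots,b\}$, inequality \eqref{eq:coco} at $z^a$ and $z^{b+1}$ says that $\ip{\sum_I\Delta_j}{\sum_I\xi_j}\ge0$. So the vectors $y_j=\sum_i(H^{-1})_{ji}\Delta_i$ satisfy $\sum_j\ip{y_j}{\xi_j}\ge0$.

Choose $p_j=e^k/M-\sum_{i>j}\lambda_iy_i$. Since $\sum_{j<i}\Delta_j=e^i$,
\[
\sum_{i,j}H_{ij}\ip{y_i}{p_j-y_j}=\sum_j\ip{\Delta_j}{p_j-y_j}
=\frac{\norm{e^k}^2}M-\sum_j\ip{y_j}{\lambda_je^j+\Delta_j}\ge\frac{\norm{e^k}^2}M-\sum_j\ip{y_j}{\eta_j}.
\]
Now \eqref{eq:energy} gives $\norm{e^k}^2/M\le\sum_j\big(2\ip{y_j}{\eta_j}-w_j\norm{y_j}^2\big)\le\sum_j\delta_j^2/w_j$.
\end{proof}

Lemmata~\ref{lem:signs}--\ref{lem:mono} construct such a matrix. In these lemmata we assume that $k\ge1$, that $\delta_j>0$ for all $j\ge-1$, and that $(\delta_j/\tau_j)_{j\ge0}$ is non-increasing. Fix a maximizer $t\in\,]0,1]$ of $\Phi_k$. Write $\Pi_j=\Pi_j(t)$ and, for $0\le j<k$, $r_j=1-t\tau_j$. Thus $\Pi_{j-1}=r_j\Pi_j$.

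All $r_j$ are positive. Otherwise $t=1$, and there is a largest $l\in\{0,\dots,k-1\}$ with $\tau_l=1$. In $\Phi_k(1-x)$, the terms with $j\ge l$ are smooth at $x=0$ and the others vanish there. The term $j=l-1$ is at least a positive multiple of $\sqrt x$ for small $x$. So $1$ is not a maximizer, a contradiction.

We can thus define
\[
c_j=\delta_j\sqrt{\Pi_j},\quad\Omega_j=\sum_{i=-1}^jc_i,\quad G_j=\frac{\Omega_{j-1}}{r_j}\ \ (j\ge0),\quad D_j=t\sum_{i=0}^j\tau_iG_i,\quad A_j=\Omega_j-D_j .
\]
In particular $D_{-1}=0$ and $A_{-1}=c_{-1}$. For $j\ge0$ we have $D_j>0$ and $G_j=\Omega_{j-1}+t\tau_jG_j=A_{j-1}+D_j$. It follows that
\begin{equation}\label{eq:rec}
r_jD_j=D_{j-1}+t\tau_jA_{j-1},\qquad A_j=c_j+r_jA_{j-1}-t\tau_jD_j .
\end{equation}

\begin{lemma}\label{lem:signs}
We have $A_{k-1}\ge0$, $(1-t)A_{k-1}=0$, and $A_j>0$ for $j<k-1$.
\end{lemma}
\begin{proof}
Differentiation gives $2\sqrt t\,\Phi_k'(t)=\Omega_{k-1}-t\sum_jc_j\sum_{i>j}\tau_i/r_i=A_{k-1}$. The first two claims follow because $t$ is a maximizer.

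For $j\ge0$ let $a_j=r_j(A_j-A_{j-1})/\tau_j$. Then $a_j=r_jc_j/\tau_j-t\Omega_{j-1}=c_j/\tau_j-t\Omega_j$. Hence, for $j\ge1$,
\[
a_j-a_{j-1}=\sqrt{\Pi_{j-1}}\Big(\sqrt{r_j}\,\frac{\delta_j}{\tau_j}-\frac{\delta_{j-1}}{\tau_{j-1}}\Big)<0 .
\]
Let $j<k-1$. If $a_{j+1}\ge0$, all earlier increments of $A$ are positive, so $A_j\ge A_{-1}>0$. Otherwise all increments after index $j$ are negative, so $A_j>A_{k-1}\ge0$.
\end{proof}

Let $H$ be the symmetric tridiagonal matrix with quadratic form
\begin{equation}\label{eq:H}
x^\top Hx=A_{k-1}x_{k-1}^2+\sum_{j=0}^{k-1}\Big[\frac{A_{j-1}}{\lambda_j\Pi_{j-1}}(x_{j-1}-r_jx_j)^2+\frac{t\lambda_jD_j}{\Pi_j}x_j^2\Big].
\end{equation}
It is positive definite by Lemma~\ref{lem:signs}.

\begin{lemma}\label{lem:energy}
Inequality \eqref{eq:energy} holds for this $H$, with $w_j=c_j/\Pi_j$ and $M=t\Omega_{k-1}$.
\end{lemma}
\begin{proof}
Put $q_j=\ip{y_j}{p_j-y_j}$ and $L_j=\ip{y_{j-1}-r_jy_j}{(p_{j-1}-y_{j-1})-r_j(p_j-y_j)}$. The double sum in \eqref{eq:energy} is obtained from \eqref{eq:H} by replacing $x_j^2$ by $q_j$ and $(x_{j-1}-r_jx_j)^2$ by $L_j$.

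Let $0\le j<k$, and define $v$ by $y_{j-1}=r_jy_j+\lambda_jv$. Using $p_{j-1}-r_jp_j=t\tau_jp_{j-1}-r_j\lambda_jy_j$ and expanding, we find
\begin{align*}
\norm{y_{j-1}}^2+\frac2{\lambda_j}L_j&=r_j^2\norm{y_j}^2+\tau_j\big(2t\ip v{p_{j-1}}-\norm v^2\big)\le r_j^2\norm{y_j}^2+t^2\tau_j\norm{p_{j-1}}^2,\\
\norm{p_{j-1}}^2+2\lambda_jq_j&=\norm{p_j}^2-\tau_j\norm{y_j}^2 .
\end{align*}
Let $V_j=(tD_j\norm{p_j}^2+A_j\norm{y_j}^2)/\Pi_j$. The first line and the first identity in \eqref{eq:rec} give
\[
V_{j-1}+\frac{2A_{j-1}}{\lambda_j\Pi_{j-1}}L_j\le\frac{tD_j\norm{p_{j-1}}^2+r_jA_{j-1}\norm{y_j}^2}{\Pi_j}.
\]
The second line and the second identity in \eqref{eq:rec} then give
\[
V_{j-1}+\frac{2A_{j-1}}{\lambda_j\Pi_{j-1}}L_j+\frac{2t\lambda_jD_j}{\Pi_j}q_j\le V_j-w_j\norm{y_j}^2 .
\]
Sum over $0\le j<k$ and note that $V_{-1}=w_{-1}\norm{y_{-1}}^2$. The left side of \eqref{eq:energy} is then at most
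\[
V_{k-1}+2A_{k-1}q_{k-1}=(tD_{k-1}+A_{k-1})\norm{p_{k-1}}^2-A_{k-1}\norm{p_{k-1}-y_{k-1}}^2 .
\]
This is at most $t\Omega_{k-1}\norm{p_{k-1}}^2$, because $A_{k-1}=tA_{k-1}\ge0$.
\end{proof}

We next compute $H^{-1}$ by the classical product formula for Jacobi matrices \cite{GK}. For a vector $x$, put $F_{-2}=0$, $F_{k-1}=A_{k-1}x_{k-1}$, and $F_{j-1}=A_{j-1}(x_{j-1}-r_jx_j)/\lambda_j$ for $0\le j<k$. Then \eqref{eq:H} gives
\begin{equation}\label{eq:rows}
\Pi_j(Hx)_j=F_j-F_{j-1}+t\lambda_jD_jx_j\qquad(-1\le j<k).
\end{equation}
Let $\psi$ be the vector with $\psi_{k-1}=1$ and $(H\psi)_j=0$ for $j\ge0$. It is computed from $F_{k-1}=A_{k-1}$ by the downward recursion
\begin{equation}\label{eq:psi}
F_{j-1}=F_j+t\lambda_jD_j\psi_j,\qquad m_j=\frac{F_{j-1}}{A_{j-1}\psi_j},\qquad\psi_{j-1}=(r_j+\lambda_jm_j)\psi_j\qquad(0\le j<k).
\end{equation}
All $\psi_j$ and $m_j$ are positive.

\begin{lemma}\label{lem:green}
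If $m_j\ge t(2-\lambda_j)$ for $0\le j<k$, then $H^{-1}$ is interval-positive.
\end{lemma}
\begin{proof}
The hypothesis says that $r_j+\lambda_jm_j\ge1$, so $\psi$ is non-increasing. Let $\phi$ be the vector with $\phi_{-1}=1$ and $(H\phi)_j=0$ for $j<k-1$. Upward induction in \eqref{eq:rows} shows that the quantities $F_j$ associated with $\phi$ are non-positive for $j<k-1$, and that $r_{j+1}\phi_{j+1}\ge\phi_j>0$. So $\phi$ is positive and non-decreasing.

Let $K_{ij}=\phi_{\min(i,j)}\psi_{\max(i,j)}$. Since $H$ is tridiagonal, the equations for $\phi$ and $\psi$ show that $HK$ is diagonal. Thus $K_{ij}=(H^{-1})_{ij}\kappa_j$ for some numbers $\kappa_j$. Both $K$ and $H^{-1}$ are symmetric and $K$ has no zero entry, so all $\kappa_j$ are equal. Their common value is positive because $K_{jj}>0$ and $(H^{-1})_{jj}>0$. Finally, with $\phi_{-2}=\psi_k=0$,
\[
K=\sum_{a\le b}(\phi_a-\phi_{a-1})(\psi_b-\psi_{b+1})\,\mathbf 1_{\{a,\dots,b\}}\mathbf 1_{\{a,\dots,b\}}^\top .\qedhere
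\]
\end{proof}

\begin{lemma}\label{lem:mono}
In both cases of Theorem~\ref{thm:exact}, $m_j\ge t(2-\lambda_j)$ for $0\le j<k$.
\end{lemma}
\begin{proof}
\emph{An invariant.} For $0\le j<k$, with $F$ as in \eqref{eq:psi}, define
\[
N_j=\frac{F_j^2}{tD_j}+2F_j\psi_j-A_j\psi_j^2,\qquad
N_j'=\frac{F_{j-1}^2}{tD_j}+2(1-\lambda_j)F_{j-1}\psi_j-r_jA_{j-1}\psi_j^2 .
\]
Substituting $F_j=F_{j-1}-t\lambda_jD_j\psi_j$ and using \eqref{eq:rec} gives $N_j'=N_j+c_j\psi_j^2$. For $j\ge1$, substituting $\psi_{j-1}=r_j\psi_j+\lambda_jF_{j-1}/A_{j-1}$ gives
\[
N_{j-1}=r_jN_j'+F_{j-1}^2\Big(\frac1{tD_{j-1}}-\frac{r_j}{tD_j}+\frac{\tau_j}{A_{j-1}}\Big)\ge r_jN_j',
\]
since $D_{j-1}\le D_j$. Also $N_{k-1}=A_{k-1}^2/(tD_{k-1})+A_{k-1}\ge0$. By downward induction, every $N_j'$ is positive. Dividing by $A_{j-1}\psi_j^2$, we obtain
\begin{equation}\label{eq:P}
P_j(m_j)>0,\qquad\text{where}\quad P_j(m)=\frac{A_{j-1}}{tD_j}m^2+2(1-\lambda_j)m-r_j .
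\end{equation}

\emph{Case (i).} Since $\lambda_j\ge1$, we have $D_j\ge t\tau_jG_j\ge t(2-\lambda_j)^2G_j$. Using $G_j=A_{j-1}+D_j$, we get
\[
P_j\big(t(2-\lambda_j)\big)=t(2-\lambda_j)^2G_j/D_j-1\le0 .
\]
As $P_j$ is convex and $P_j(0)<0$, it is non-positive on $[0,t(2-\lambda_j)]$. The claim follows from \eqref{eq:P}.

\emph{Case (ii).} We show that $m_j\ge2t$ for all $j$ when $k$ is large. Assume $\sigma_k\ge32$.

We first bound $t$. From $t\tau_j\sqrt{\Pi_j}\le2(\sqrt{\Pi_j}-\sqrt{\Pi_{j-1}})$ we get $\sum_{j\ge0}\tau_j\sqrt{\Pi_j}\le2/t$. The sequence $\Pi_j$ is non-decreasing, so $\sqrt{\Pi_{-1}}\le2/(t\sigma_k)$. As $\delta_j/\tau_j$ is non-increasing, Chebyshev's sum inequality with weights $\tau_j$ applies to the terms $j\ge0$ of $\Phi_k$. Together these give $\Phi_k(t)\le2\Gamma_k/(\sigma_k\sqrt t)$. On the other hand $\Pi_j(1/(2\sigma_k))\ge1/2$, so $\max\Phi_k\ge\Gamma_k/(2\sqrt{\sigma_k})$. Therefore
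\begin{equation}\label{eq:tsmall}
t\le16/\sigma_k .
\end{equation}

Next we treat large $j$. By \eqref{eq:tsmall}, $r_j\ge1/2$ and $\Pi_{-1}\ge\ee^{-2t\sigma_k}\ge\ee^{-32}$. Hence $\ee^{-16}\Gamma_j\le G_j\le2\Gamma_j$. Monotonicity of $\delta_j/\tau_j$ gives $\Gamma_i\ge\Gamma_j\sigma_i/\sigma_j$ for $0\le i<j$. Also $\sum_{i=0}^{j-1}\tau_i\sigma_i\ge\sigma_j(\sigma_j-1)/2$, because $\tau_i\le1$. Thus
\[
\frac{D_j}{tG_j}\ge\frac{\ee^{-16}}4(\sigma_j-1).
\]
Fix $j_1$, depending only on the relaxations, such that the right side is at least $32$ for $j\ge j_1$. Take $k>j_1$ with $16/\sigma_k<1/18$. For $j_1\le j<k$ and $0\le m\le4t$, the bound $A_{j-1}\le G_j$ gives $P_j(m)\le\frac12+8t-(1-t)<0$. By \eqref{eq:P}, $m_j>4t$ for these $j$.

Finally let $1\le j\le j_1$, and take $k$ large enough that $32j_1<\sigma_k$, so that $2j_1t<1$. We have $D_{j-1}\le2j_1t\,\Omega_{j-1}$ and $A_{j-2}\le\Omega_{j-1}$, whence $A_{j-1}/A_{j-2}\ge1-2j_1t$. Since $F_{j-2}\ge F_{j-1}$ and $\psi_{j-1}\le(1+2m_j)\psi_j$,
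\[
m_{j-1}\ge(1-2j_1t)\frac{m_j}{1+2m_j}\ge\vartheta\min\{m_j,4t\},\qquad\vartheta=\frac{1-2j_1t}{1+8t}.
\]
So $m_j\ge4t\vartheta^{j_1}$ for $0\le j\le j_1$. By \eqref{eq:tsmall}, $\vartheta^{j_1}\ge1/2$ once $k$ exceeds a threshold that depends only on the relaxations.
\end{proof}

From now on the tolerances are arbitrary. Let $\delta^{[m]}$ be the sequence obtained from $\delta$ by setting the entries of index less than $m$ to zero.

\begin{lemma}[Postponing the errors]\label{lem:shadow}
Every admissible run satisfies $\norm{e^k}\le\norm{e^m}+B_k(\delta^{[m]})$ for $-1\le m<k$.
\end{lemma}
\begin{proof}
The feasible set defining $B_k$ is the intersection of an ellipsoid with the simplex whose vertices are the vectors $\mathbf 1_{\{j\ge l\}}$, $-1\le l\le k$. The interiors of these two sets meet. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained \cite[Corollary 16.4.1]{Rock}. So there is a vector $b$ with
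\[
\Big(\sum_jb_j^2/\tau_j\Big)^{1/2}+\max_{-1\le l\le k}\sum_{j=l}^{k-1}(\delta_j^{[m]}-b_j)\le B_k(\delta^{[m]}).
\]
Replacing $b_j$ by $|b_j|$, we may assume $b_j\ge0$.

Set $y^m=z^m$. For $m\le j<k$, let $y^{j+1}$ be the projection of $z^{j+1}$ onto the closed ball of center $T_jy^j$ and radius $b_j$. Lemma~\ref{lem:step} gives $\norm{Ey^k}^2\le\norm{e^m}^2+\sum_jb_j^2/\tau_j$ and
\[
\norm{z^{j+1}-y^{j+1}}\le\max\{0,\ \norm{z^j-y^j}+\delta_j-b_j\}.
\]
By induction, $\norm{z^k-y^k}\le\max_{m\le l\le k}\sum_{j=l}^{k-1}(\delta_j-b_j)$. Since $E$ is $1$-Lipschitz, $\norm{e^k}\le\norm{Ey^k}+\norm{z^k-y^k}$, and the claim follows.
\end{proof}

The last lemma is a simple case of the duality principle for monotone functions \cite{Sawyer}.

\begin{lemma}\label{lem:hardy}
If $\underline\tau>0$, then $C_k/2\le B_k\le2C_k/\sqrt{\underline\tau}$.
\end{lemma}
\begin{proof}
For a sequence $(a_l)_{l\ge1}$ write $\bar a_l=(a_1+\dots+a_l)/l$. By Hardy's inequality, the map $a\mapsto\bar a$ and its adjoint have norm at most $2$ on $\ell^2$. Let $a_l=\delta_{k-l}$ for $l\le k+1$ and $a_l=0$ otherwise, so that $C_k=\norm{\bar a}_2$. We may assume $C_k>0$. Index the feasible vectors $s$ backward in the same way.

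The sequence $s_l=(2C_k)^{-1}\sum_{m\ge l}\bar a_m/m$ is non-increasing and has norm at most $1$, so its truncation is feasible. It gives $\sum_la_ls_l=C_k/2$.

Conversely, a feasible $s$ satisfies $\norm s_2^2\le1/\underline\tau$ and $ls_l\le m\bar s_m$ for $m\ge l$. Hence $s_l=\sum_{m\ge l}\frac{ls_l}{m(m+1)}\le\sum_{m\ge l}\bar s_m/m$. It follows that $\sum_la_ls_l\le\sum_{m\ge1}\bar a_m\bar s_m\le2C_k/\sqrt{\underline\tau}$.
\end{proof}

\subsection{Proofs of main results}

\paragraph{Proof of Theorem~\ref{thm:exact}.}
Suppose first that all $\delta_j$, $j\ge-1$, are positive. Lemmata~\ref{lem:energy}--\ref{lem:mono} verify the hypotheses of Lemma~\ref{lem:transfer}. Since $\delta_j^2/w_j=c_j$, we obtain
\[
W_k^2\le t\,\Omega_{k-1}^2=\Phi_k(t)^2 .
\]
In general, apply this to the larger tolerances $\delta_j+\kappa\tau_j$, $j\ge-1$, and let $\kappa\downarrow0$. This is legitimate because $k_0$ does not depend on the tolerances. Lemma~\ref{lem:lin}(i) gives the reverse inequality and the planar extremal operator. \qed

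\paragraph{Proof of Theorem~\ref{thm:two}.}
The upper bound is Lemma~\ref{lem:shadow} with $m=-1$.

For the lower bound, let $s$ be feasible and write $s_j^2=\sum_{l\le j}a_l$ with $a_l\ge0$. The constraints become $\sum_la_l\le1$ and $\sum_la_lS_l\le1$. For $S>0$ let $\chi(S)=(1+S)^{1+S}/S^S$. This function is concave, since
\[
\chi''(S)/\chi(S)=\log^2(1+1/S)-\frac1{S(1+S)}\le0
\]
by the inequality $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$. Its tangent at $S=1$ gives $\chi(S)\le4(1-\log2)+4S\log2$. So the measure $\mu$ that puts mass $a_l\chi(S_l)/4$ at $t_l=1/(1+S_l)$ has total mass at most $1$.

Bernoulli's inequality gives $1-\tau_it\ge(1-t)^{\tau_i}$. Hence, for $j\ge l$,
\[
t_l\,\Pi_j(t_l)\ge t_l(1-t_l)^{S_l}=1/\chi(S_l).
\]
Thus $\int t\,\Pi_j\,d\mu\ge s_j^2/4$, and Lemma~\ref{lem:lin}(ii) yields $W_k\ge B_k/2$. This lower bound uses one linear operator, independent of $k$ and $\delta$.

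It remains to check the constants. For $k=1$ and $d_0=0$ we have $W_1=B_1=\delta_0$. For $k=2$, take $d_0=\delta_1=0$, $\delta_0=1$, $\lambda_1=1$ and $\lambda_0\uparrow2$. Then $W_2=1/2$ by Theorem~\ref{thm:exact}, while $B_2=(1+\tau_0)^{-1/2}\to1$. \qed

\paragraph{Proof of Theorem~\ref{thm:iff}.}
For all necessity statements we use the operator of Lemma~\ref{lem:lin}(ii), for which $e^k$ is linear in $(\eta_j)_j$.

(i) Sufficiency follows from Theorem~\ref{thm:two}. For necessity, write $\eta_j=\delta_j\xi_j$ with $\xi\in\ell^\infty(L^2)$. The bounded linear maps $\xi\mapsto e^k/\rho_k$ have norm at least $B_k/(2\rho_k)$, and they are pointwise bounded by hypothesis. The uniform boundedness principle gives $B_k=O(\rho_k)$.

For (ii) and (iii) we need the following fact.
\begin{quote}
$(\ast)$ If $c>0$ and $\limsup_kB_k(\delta^{[m]})/\rho_k>2c$ for every $m$, then some admissible run has $\norm{e^k}\ge c\rho_k$ infinitely often.
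\end{quote}
To prove it, suppose that $\eta_j$ has been chosen for $j<m$. By the proof of Theorem~\ref{thm:two}, there are $k>m$ and admissible $\eta_m,\dots,\eta_{k-1}$ whose contribution to $e^k$ has norm at least $c\rho_k$. After changing the signs of all of them if necessary, $\norm{e^k}\ge c\rho_k$. Now repeat with $k$ in place of $m$.

(ii) Sufficiency follows from Theorem~\ref{thm:two}. For fixed $m\ge0$ we have $0\le B_k-B_k(\delta^{[m]})\le\Gamma_m/\sqrt{\sigma_k-\sigma_m}\to0$. So if $B_k\not\to0$, then $(\ast)$ applies with $\rho_k=1$.

(iii) The two-sided bound follows from Theorem~\ref{thm:two} and Lemma~\ref{lem:hardy}. Since $1/(k+1)\le\sum_{l>k}l^{-2}\le1/k$, part (i) gives the $O$ statement.

Suppose every run is $o(1/\sqrt k)$. Then $\Gamma_\infty=\sum_{j\ge-1}\delta_j$ is finite by the $O$ statement. For fixed $m\ge0$,
\[
0\le Q_k-Q_k(\delta^{[m]})\le m\Gamma_\infty^2/(k-m)^2=o(1/k).
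\]
If $kQ_k\not\to0$, then Lemma~\ref{lem:hardy} and $(\ast)$ with $\rho_k=1/\sqrt k$ give a contradiction.

Conversely, let $\Gamma_\infty<\infty$ and $Q_k=o(1/k)$. Lemma~\ref{lem:step} gives $\norm{z^j-z^\star}\le\Gamma_\infty$ and
\[
\norm{z^{j+1}-z^\star}^2\le\norm{z^j-z^\star}^2-\underline\tau\norm{e^j}^2+2\Gamma_\infty\delta_j .
\]
So $\sum_{j\ge0}\norm{e^j}^2<\infty$, and we can choose $m=m(k)\in[k/2,k[$ with $\norm{e^m}^2=o(1/k)$. Moreover $C_k(\delta^{[m]})^2\le Q_k+(\sum_{j\ge m}\delta_j)^2/k=o(1/k)$. Lemmata~\ref{lem:shadow} and~\ref{lem:hardy} give $\norm{e^k}=o(1/\sqrt k)$. \qed

\paragraph{Proof of Theorem~\ref{thm:gfb}.}
The first step follows \cite{LFP}. Dropping iteration indices, the definition of $u_i$ gives $\frac{\omega_i}\gamma(2x-z_i-\gamma\nabla f(x)-u_i)\in\partial h_i(u_i)$. These vectors sum to $g$. By the Baillon--Haddad theorem $\Id-\gamma\nabla f$ is non-expansive, so $\gamma\norm{g+\nabla f(\hat u)}\le\norm{x-\hat u}$. Therefore
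\[
\mathcal R_k^2\le\norm{x-\hat u}^2+\sum_{i=1}^n\omega_i\norm{u_i-\hat u}^2=\sum_{i=1}^n\omega_i\norm{x-u_i}^2=\norm{e^k}^2,
\]
with equality if $f=0$. The upper bounds follow from Proposition~\ref{prop:gfb} and Theorems~\ref{thm:exact} and~\ref{thm:two}.

For sharpness take $\mathcal H=\mathbb C$, $f=0$ and $\omega_1=\omega_2=1/2$. Let $h_1$ and $h_2$ be the indicator functions of the lines $\mathbb R\ee^{-\mathrm i\theta}$ and $\mathbb R\ee^{\mathrm i\theta}$, where $\theta=\arcsin\sqrt t$. At a point $(z,\bar z)$ we have $x=(z+\bar z)/2$, $u_1=(\bar z+\ee^{-2\mathrm i\theta}z)/2$ and $u_2=\bar u_1$. Hence $x-u_1=\zeta(t)z$.

So the isometry $z\mapsto(z,\bar z)$ turns the runs of Lemma~\ref{lem:lin}(i) into runs of GFB. The same construction, applied pointwise in $t$ on $\mathcal H=L^2([0,1];\mathbb C)$, does so for the runs of Lemma~\ref{lem:lin}(ii). \qed

\end{document}
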